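# Soft Constraints Certify Fast Decoding in Structured SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured SVMs are often trained through a linear programming relaxation. Meshi, Srebro and Hazan accelerated this training by replacing the agreement constraints of the relaxation with a quadratic penalty, and analyzed the resulting change in the objective as an approximation error. In this work we ask for which predictors the softened objective is itself the right surrogate loss. The answer is predictors with a bounded inference budget.

Let $\tau$ be the per-example softness and $N$ the largest number of factors containing a variable. We give a message-passing decoder that stops after $\lceil\sqrt{N/(2\tau)}\rceil$ rounds and whose expected Hamming error never exceeds the soft loss. The guarantee has no additive term, and does not depend on the graph size, factor orders, label sets or score magnitudes. For even $N$, no decoder with this guarantee can save more than one round. If each factor is accessible only through $T$ calls to a maximization oracle, the best ratio of error to soft loss is $1+\Theta(N/(\tau T))$. One decoder is optimal for both budgets, up to constants. The hard-constrained loss admits no such guarantee for any finite budget.

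## 1 Introduction

A structured predictor scores joint assignments of many output variables and searches for an assignment with a high score. In a structured SVM the scores are learned by minimizing a convex upper bound on the task loss. When exact search is intractable, a common remedy is to use the same linear programming (LP) relaxation for training and prediction. The relaxed hinge loss then bounds the error of the LP solution (Kulesza and Pereira, 2007).

This argument assumes that the LP is solved to optimality at test time. In practice, message passing is stopped early. Convergence rates account for early stopping through an additive term that grows with the size of the instance and remains even when the hinge loss is zero. Alternatively, one can differentiate through the truncated solver, at the price of convexity.

Meshi et al. (2015a) proposed to train with *soft* agreement constraints, which is equivalent to adding an $L_2$ penalty on the messages. Their aim was cheaper training, and they bound how far the penalty moves the objective from the hard one. We take a different view. A model pays a small penalty when small messages suffice to make its factors agree on the true label, which suggests that it should be easy to decode. However, these messages are chosen with knowledge of the true label, and a decoder never sees them. This raises the question: *how much test-time computation is needed for the soft loss to bound the prediction error?*

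We answer it for two resources: rounds of message passing, and calls to per-factor maximization oracles. For rounds there is a finite threshold, which we locate to within one round. Beyond it the soft loss bounds the error with constant exactly one, although the decoder need not have converged. For maximization oracles the constant one is approached at rate $1/T$ and is never reached. The penalty parameter therefore corresponds to an inference budget, and soft training is a convex method for learning under that budget.

## 2 Related Work

The soft objective is due to Meshi et al. (2015a). Meshi et al. (2015b) combined the same penalty with smoothing to obtain linearly convergent inference. Convergence guarantees are also known for subgradient dual decomposition (Komodakis et al., 2007) and for decoders based on the alternating direction method of multipliers (Barman et al., 2013; Martins et al., 2015). These results control an additive optimization error, whereas we bound the task loss by a multiple of the training loss. Lang et al. (2021) use dual margins to bound the Hamming error of exact LP solutions, and Arora et al. (2009) relate local certificates to LP decoding of codes. Meshi et al. (2016) explain why hard training promotes tight relaxations. We show that it need not promote fast decoding.

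Stoyanov et al. (2011) and Domke (2013) train through truncated inference, using non-convex objectives. Piecewise training (Sutton and McCallum, 2005) removes the messages altogether, and its hinge version is the limit $\tau\to\infty$ of the soft loss. More recently, Vivier-Ardisson et al. (2026) interpolate between local and global losses through the number of local search steps used in training, and Vyas et al. (2026) learn warm starts for the messages. The closest guarantee in form is that of Sakaue et al. (2024), who bound the expected task loss of a randomized decoder by a multiple of a Fenchel–Young loss. Their decoder solves a global convex program. We are not aware of earlier work that determines the best such multiple under an inference budget.

Our algorithms use known ingredients. The first is a Peaceman–Rachford iteration (Lions and Mercier, 1979) with growing steps, as in accelerated primal-dual methods (Chambolle and Pock, 2011). The second is an incremental subgradient method (Nedić and Bertsekas, 2001), with a perceptron-style analysis. The third uses communication sliding (Lan et al., 2020). Its inner loop is a relaxed greedy method (Jones, 1992), which is also an instance of the nearest extreme point method of Garber and Wolf (2021). The quadratic gap between rounds and oracle calls parallels the one in decentralized optimization (Scaman et al., 2018).

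## 3 Problem Formulation

Consider a factor graph with finite-valued variables $i=1,\dots,n$ and factors $c$. Variable $i$ belongs to $N_i$ factors, where $1\le N_i\le N$. Several factors may share a scope. An input $x$ and weights $w$ define scores $\theta_\alpha(s_\alpha)=w^\top\phi_\alpha(x,s_\alpha)$ for $\alpha\in\{i,c\}$. Messages $\delta$ reparameterize them as

$$\theta_i^\delta(s_i)=\theta_i(s_i)+\sum_{c\ni i}\delta_{ci}(s_i),\qquad \theta^\delta_c(s_c)=\theta_c(s_c)-\sum_{i\in c}\delta_{ci}(s_i).$$

The task loss is the Hamming distance to the true label $y$. The sum of local hinge losses is

$$\sigma(\delta)=\sum_i\max_{s_i}\big[\theta_i^\delta(s_i)-\theta_i^\delta(y_i)+\mathbb 1\{s_i\ne y_i\}\big]+\sum_c\max_{s_c}\big[\theta^\delta_c(s_c)-\theta^\delta_c(y_c)\big],$$

and the *soft loss* is

$$L_\tau(\theta,y)=\min_\delta\ \sigma(\delta)+\frac\tau2\|\delta\|^2. \tag{1}$$

The hard relaxed hinge loss is $L_0$. For $M$ examples, the objective of Meshi et al. (2015a) is

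$$g_\rho(w,\delta)=\frac\lambda2\|w\|^2+\frac1M\sum_m\sigma^{(m)}(\delta^{(m)})+\frac\rho2\sum_m\|\delta^{(m)}\|^2 .$$

Minimizing out $\delta$ gives regularized empirical risk minimization of $L_\tau$ with $\tau=\rho M$. The loss $L_\tau$ is convex in $\theta$ and nondecreasing in $\tau$. Since $\sigma\ge0$, we also have $L_{\tau'}\le(\tau'/\tau)L_\tau$ for $\tau'\ge\tau>0$.

Let $p_i$ and $\mu_c$ be arbitrary distributions over the assignments of $i$ and $c$. Write $\mu_{ci}$ for the marginal of $\mu_c$ on $i$, and $e_\alpha$ for the indicator vector of $y_\alpha$. Define

$$H(p)=\sum_i\big(1-p_i(y_i)\big),\qquad d_{ci}=\mu_{ci}-p_i,$$
$$S(p,\mu)=\sum_i\langle\theta_i,p_i-e_i\rangle+\sum_c\langle\theta_c,\mu_c-e_c\rangle .$$

Thus $H(p)$ is the expected Hamming error of labels sampled from $p$. Replacing the maxima in $\sigma$ by averages gives $\sigma(\delta)\ge S+H-\langle\delta,d\rangle$, and hence

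$$L_\tau(\theta,y)\ \ge\ S(p,\mu)+H(p)-\frac1{2\tau}\|d\|^2. \tag{2}$$

A *decoder* is a randomized map from scores to labelings. It knows the graph, the label sets and $\tau$. We consider two budgets.

- **$R$ rounds.** The output at $i$ depends only on the random bits and on scores within distance $2R$ of $i$ in the bipartite factor graph. This covers every algorithm that makes $R$ parallel variable–factor–variable exchanges.
- **$T$ calls.** Singleton scores are given. Each factor is accessed through at most $T$ adaptive calls to its *maximization oracle*. Given vectors $\nu_i$, the oracle returns the lexicographically first maximizer of $\theta_c(s_c)+\sum_{i\in c}\nu_i(s_i)$, and its value.

Let $C_\tau(R,T)$ be the infimum of the constants $C$ for which some decoder within both budgets satisfies

$$\mathbb E[\text{Hamming error}]\le C\cdot L_\tau(\theta,y)$$

for all graphs of degree at most $N$, all label sets, all $\theta$ and all $y$. We write $\infty$ for a restriction that is dropped.

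## 4 Decoding with Soft Constraints

We first describe what standard tools give. The true label has value zero in the soft inference problem $\max S-\frac1{2\tau}\|d\|^2$. By Eq. (2), any $\epsilon$-optimal solution therefore has $H(p)\le L_\tau+\epsilon$. For bounded degrees, factor orders and label sets, $R$ accelerated gradient steps give $\epsilon=O(n/(\tau R^2))$. This term grows with $n$ however small the loss is, so it yields no finite bound on $C_\tau$. We show that it can be removed entirely.

### 4.1 Analysis

In this section $\tau>0$ and $R,T\ge1$ are integers. The upper bounds hold for every $N$. The lower bounds are stated for even $N$, and apply to odd $N\ge3$ with $N-1$ in place of $N$.

**Theorem 4.1.** *The optimal ratio for $R$ rounds satisfies*

$$\max\Big\{1,\ \frac{N}{2\tau(R+\frac12)(R+1)}\Big\}\ \le\ C_\tau(R,\infty)\ \le\ \max\Big\{1,\ \frac N{2\tau R(R+1)}\Big\}.$$

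*In particular, the least $R\ge1$ for which $L_\tau$ bounds the error of some $R$-round decoder is $\lceil\sqrt{N/(2\tau)}\rceil$ or one less.*

The proof is in Appendices A and B. The instance behind the nontrivial lower bound has binary labels and attractive high-order factors. Chains with factors of order at most two already give $N/(6\tau R^2)$.

Rounds measure how far information travels, and place no limit on the work done inside a factor. The training algorithm of Meshi et al. (2015a) needs only maximization oracles, so it is natural to ask the same of the decoder.

**Theorem 4.2.** *The optimal ratio for $T$ calls satisfies*

$$1+\frac{N}{100\,\tau T}\ \le\ C_\tau(\infty,T)\ \le\ 1+\frac{4N}{\tau T}.$$

The proof is in Appendices C and D. Unlike rounds, no finite number of calls achieves the constant one. The decoder behind the upper bound spends a round on every call. The next result shows that $O(\sqrt T)$ rounds suffice.

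**Theorem 4.3.** *We have $C_\tau(R,11R^2)\le1+\frac{12N}{\tau R(R+1)}$. Consequently, for $N\ge2$ and with absolute constants,*

$$C_\tau(R,T)=\Theta\Big(1+\frac{N}{\tau\min\{R^2,T\}}\Big).$$

The proof is in Appendix E. Since $L_0\le L_\tau$, letting $\tau\to0$ shows that no multiple of the hard loss bounds the error of a decoder with finite $R$ or finite $T$.

## 5 Algorithms

### 5.1 Decoding in Few Rounds

Let $\Pi$ be Euclidean projection onto the simplex, also called sparsemax (Martins and Astudillo, 2016). Set $a_r=2r+1$ for $0\le r<R$, and $a_R=R$.

**Algorithm 1** ($R$-round decoder)

1. Initialize $\delta^0=0$ and $p_i^0=\Pi(\theta_i)$.
2. For $r=1,\dots,R$, compute for all factors and variables:

$$\begin{aligned}
\mu_c^r&\in\operatorname*{argmax}_{\mu_c}\ \langle\theta_c,\mu_c\rangle-\sum_{i\in c}\Big[\langle\delta^{r-1}_{ci},\mu_{ci}\rangle+\frac r{N_i}\|\mu_{ci}-p_i^{r-1}\|^2\Big],\\
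\delta_{ci}^{r-1/2}&=\delta_{ci}^{r-1}+\frac{2r}{N_i}(\mu_{ci}^r-p_i^{r-1}),\\
p_i^r&=\Pi\Big(\frac1{a_r}\Big[\theta_i+\sum_{c\ni i}\Big(\delta_{ci}^{r-1/2}+\frac{2r}{N_i}\mu^r_{ci}\Big)\Big]\Big),\\
\delta_{ci}^{r}&=\delta_{ci}^{r-1/2}+\frac{2r}{N_i}(\mu_{ci}^r-p_i^{r}).
\end{aligned}$$

3. Sample each output label from $p_i^R$.

**Theorem 5.1.** *For every $\theta$ and $y$, Algorithm 1 satisfies $H(p^R)\le L_{\tau_R}(\theta,y)$, where $\tau_R=\frac{N}{2R(R+1)}$.*

The algorithm has no parameter besides $R$. Its factor step is a weighted form of the quadratic subproblem of AD³ (Martins et al., 2015). If that step is solved only to Frank–Wolfe gap $\epsilon$, the proof loses $\epsilon$ per factor. Returning the mode of each $p_i^R$ gives a deterministic decoder with error at most $2L_{\tau_R}$, since a wrong mode implies $p_i^R(y_i)\le\frac12$.

The additive term disappears because the comparator is a labeling. For any distribution $p_i$,

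$$\langle p_i,p_i-e_i\rangle=\|p_i-e_i\|^2-\big(1-p_i(y_i)\big). \tag{3}$$

A quadratic regularizer therefore supplies the strong concavity needed for acceleration, and its cost is exactly a Hamming error. The Hamming term in Eq. (2) pays this cost. In the last round the regularizer changes sign, which converts the remaining squared distance into the error of $p^R$.

### 5.2 Decoding with Maximization Oracles

The second decoder is subgradient dual decomposition in which the variables move before the factors.

**Algorithm 2** ($T$-call decoder with step size $\eta$)

1. Initialize $\delta^0=0$.
2. For $t=1,\dots,T$:
   - Let $p_i^t$ be the indicator of a maximizer of $\theta_i^{\delta^{t-1}}$.
   - Let $\mu_c^t$ be the indicator of a maximizer of $\theta_c^{\delta^{t-1}}(s_c)+\eta\sum_{i\in c}p_i^t(s_i)$.
   - Set $\delta^t_{ci}=\delta^{t-1}_{ci}+\eta(\mu^t_{ci}-p^t_i)$.
3. Sample the output from $\bar p=\frac1T\sum_tp^t$.

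**Theorem 5.2.** *For every $\theta$, $y$ and $\eta>0$, Algorithm 2 satisfies $(1-\eta N)H(\bar p)\le L_{1/(\eta T)}(\theta,y)$.*

The decoder for Theorem 4.3 combines ideas from both algorithms, and is given in Appendix E.

## 6 Consequences for Learning

Theorem 5.1 holds for each example separately, so it applies to test data as well as training data.

**Corollary 6.1.** *Let $\rho=\tau_R/M$. For every $(w,\delta)$, the average training error of Algorithm 1 is at most $g_\rho(w,\delta)$. Suppose also that the examples are i.i.d. and that $\sum_\alpha\max_{s_\alpha}\|\phi_\alpha(x,s_\alpha)\|\le G/2$ for all $x$. With the weights minimizing $g_\rho$, the expected test error of Algorithm 1 is at most*

$$\min_w\Big\{\mathbb E\,L_{\tau_R}(\theta(x;w),y)+\frac\lambda2\|w\|^2\Big\}+\frac{4G^2}{\lambda M}.$$

Indeed, $L_{\tau_R}$ is convex and $G$-Lipschitz in $w$. For any such loss, the displayed quantity bounds the expected population loss of the regularized empirical minimizer (Shalev-Shwartz and Ben-David, 2014, Corollary 13.8). Theorem 5.1 then gives both claims.

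The corollary provides a rule for the penalty: to predict in $R$ rounds, train with $\rho=N/(2MR(R+1))$. The multi-label experiments of Meshi et al. (2015a) have $(N,M)=(13,1500)$ and $(29,5000)$. With the objective as written above, any $\rho\ge0.1$ then certifies a *single* round. This is a statement about the bound, as we have run no experiments.

The difference between soft and hard training is not limited to bounds. The two objectives can select very different models.

**Proposition 6.2.** *Fix $R\ge1$, $n\ge2$ and $\epsilon\in(0,\frac12)$, and let $\lambda=\epsilon n$. There are a data distribution and a two-parameter binary chain model with the following properties.*

1. *With probability tending to one as $M\to\infty$, hard training yields scores on which every $R$-round decoder has test error at least $(n-R-1)/2$.*
2. *For large $M$, soft training with $\rho=\tau_R/M$, followed by Algorithm 1, has expected test error at most $3\epsilon n$.*

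The proof is in Appendix F.

## 7 Conclusion and Future Work

We have shown that the soft-constraint objective is a convex surrogate for prediction under an inference budget. The budget is $\sqrt{N/(2\tau)}$ rounds up to rounding, or order $N/\tau$ maximization calls per factor for a constant ratio. Neither can be improved.

Several questions remain. Our proofs use the Hamming loss through Eq. (3), and other decomposable losses may have different thresholds. We have not determined the sharp constant for pairwise models, nor the one in Theorem 4.2. It would also be interesting to identify the budgets that correspond to other penalties on the messages.

# Supplementary Material

## A Proof of Theorem 5.1

Write $u_i^r=p_i^r-e_i$, $v_{ci}^r=\mu_{ci}^r-e_i$ and $h_i^r=1-p_i^r(y_i)$.

**Optimality conditions.** First-order optimality of the factor step, tested at $e_c$, gives

$$\langle\theta_c,\mu_c^r-e_c\rangle\ge\sum_{i\in c}\langle\delta_{ci}^{r-1/2},v_{ci}^r\rangle,\qquad 1\le r\le R. \tag{4}$$

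For $0\le r\le R$, the vector projected to obtain $p_i^r$ equals $(\theta_i+\sum_{c\ni i}\delta_{ci}^r+2rp_i^r)/a_r$. The projection inequality at $e_i$, together with Eq. (3), gives

$$\langle\theta_i,u_i^r\rangle\ge-\sum_{c\ni i}\langle\delta_{ci}^r,u_i^r\rangle+(a_r-2r)\big(\|u_i^r\|^2-h_i^r\big). \tag{5}$$

**A telescoping identity.** Fix a pair $(c,i)$, drop its subscripts, and let $D^s=\frac{N_i}2\delta^s$. The message updates can be written as

$$D^{r-1}-ru^{r-1}=D^{r-1/2}-rv^r=:U_r,\qquad D^r+ru^r=D^{r-1/2}+rv^r=:V_r .$$

Put $V_0=D^0=0$. Expanding squares,

$$\begin{aligned}
\|V_r\|^2-\|U_r\|^2&=4r\langle D^{r-1/2},v^r\rangle &&(1\le r\le R),\\
\|U_{r+1}\|^2-\|V_r\|^2&=-2a_r\langle D^r,u^r\rangle+a_r\|u^r\|^2&&(0\le r<R),\\
\|D^R\|^2-\|V_R\|^2&=-2a_R\langle D^R,u^R\rangle-R^2\|u^R\|^2 .
\end{aligned}$$

The left sides sum to $\|D^R\|^2$. Therefore

$$\sum_{r=1}^R2r\langle\delta^{r-1/2},v^r\rangle-\sum_{r=0}^Ra_r\langle\delta^r,u^r\rangle=\frac1{N_i}\Big(\|D^R\|^2-\sum_{r<R}a_r\|u^r\|^2+R^2\|u^R\|^2\Big). \tag{6}$$

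**Averaging.** Let $Z=R(R+1)=\sum_{r=1}^R2r=\sum_{r=0}^Ra_r$. Define the distributions $\bar\mu=\frac1Z\sum_r2r\mu^r$ and $\bar p=\frac1Z\sum_ra_rp^r$, and let $\bar d$ be their disagreement. Then

$$D^R_{ci}=\sum_{r=1}^Rr\,(2\mu_{ci}^r-p_i^{r-1}-p_i^r)=Z\bar d_{ci}.$$

Sum Eq. (4) with weights $2r$ and Eq. (5) with weights $a_r$, over all $r$, $c$ and $i$. Apply Eq. (6) to each pair $(c,i)$. The coefficient $a_r(a_r-2r)$ equals $a_r$ for $r<R$ and $-R^2$ for $r=R$. Since $i$ occurs in $N_i$ pairs, all terms $\|u_i^r\|^2$ cancel. Using $N_i\le N$, we obtain

$$Z\,S(\bar p,\bar\mu)\ \ge\ \frac{Z^2}N\|\bar d\|^2-\sum_{r<R}a_rH(p^r)+R^2H(p^R).$$

Add $ZH(\bar p)=\sum_{r<R}a_rH(p^r)+RH(p^R)$ and divide by $Z$:

$$S(\bar p,\bar\mu)+H(\bar p)-\frac ZN\|\bar d\|^2\ \ge\ H(p^R).$$

Since $Z/N=1/(2\tau_R)$, Eq. (2) completes the proof. ∎

The upper bound of Theorem 4.1 follows from $L_{\tau_R}\le\max\{1,\tau_R/\tau\}L_\tau$.

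## B Lower Bound in Theorem 4.1

With zero scores and $Y$ labels per variable we have $L_\tau\le n$. A uniformly random $y$ forces expected error $n(1-1/Y)$. Letting $Y\to\infty$ gives $C_\tau\ge1$.

**The instance.** For the other bound, let $J=N/2$. Take layers $V_1,\dots,V_k$ of $\pm1$-valued variables, with sizes $n_r$. Put $F_r=\sum_{j\ge r}n_j$, so that $F_{k+1}=0$, and let $m_r(s)$ be the mean of $s$ over $V_r$. All true labels equal a uniformly random sign $b$. Singleton scores are zero. There are $J$ copies of each of the following factors:

$$c_0=V_1:\quad\theta_{c_0}(s)=\frac{F_1}{2J}\,b\,m_1(s),$$
$$c_r=V_r\cup V_{r+1}:\quad\theta_{c_r}(s)=\frac{F_{r+1}}J\,\mathbb 1\{s\text{ is constant on }c_r\}\qquad(1\le r<k).$$

Every degree is at most $N$. Only the copies of $c_0$ depend on $b$, and they are at distance $2r-1$ from $V_r$. The outputs of an $R$-round decoder in layers $r>R$ are thus independent of $b$. Its expected error is at least $F_{R+1}/2$.

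**The soft loss.** For $i\in V_r$, set

$$\delta_{ci}(s_i)=\frac{F_r\,b\,s_i}{2Jn_r}\ \text{ on copies of }c_{r-1},\qquad \delta_{ci}(s_i)=-\frac{F_{r+1}\,b\,s_i}{2Jn_r}\ \text{ on copies of }c_r.$$

Then $\theta_i^\delta(s_i)=bs_i/2$, which favors $y_i$ with margin one. Also $\theta^\delta_{c_0}=0$, and

$$\theta^\delta_{c_r}(s)=\frac{F_{r+1}}J\Big[\mathbb 1\{s\text{ is constant on }c_r\}+\frac b2\big(m_r(s)-m_{r+1}(s)\big)\Big].$$

The bracket equals one on constant assignments and is at most one otherwise. Hence $\sigma(\delta)=0$, and

$$L_\tau\le\frac\tau2\|\delta\|^2=\frac\tau{2N}\sum_{r=1}^k\frac{F_r^2+F_{r+1}^2}{n_r}. \tag{7}$$

**Layer sizes.** Take $k=R+1$ and $F_r=\Lambda/(2r-1)$ for $r\le k$, where $\Lambda=\prod_{r\le k}(2r-1)$. For $r\le R$ we have $2F_rF_{r+1}=\Lambda n_r$, so the $r$-th summand in Eq. (7) is $n_r+\Lambda$. The last summand is $n_{R+1}$. The sum is therefore $F_1+R\Lambda=(R+1)\Lambda$, and

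$$C_\tau(R,\infty)\ \ge\ \frac{\Lambda/(2(2R+1))}{\tau(R+1)\Lambda/(2N)}=\frac N{2\tau(R+\frac12)(R+1)}.$$

It follows that the constant one requires $R+1>\sqrt{N/(2\tau)}$. By Theorem 5.1, $R\ge\sqrt{N/(2\tau)}$ suffices. ∎

For chains, take $k=2R$ and all $n_r=1$. The sum in Eq. (7) is $k(2k^2+1)/3\le6R^3$ and the error is at least $R/2$. This gives the ratio $N/(6\tau R^2)$.

## C Proof of Theorem 5.2

The vectors $p_i^t$ and $\mu_{ci}^t$ are indicators, so

$$-\langle p_i^t,\mu_{ci}^t-e_i\rangle=\tfrac12\|d_{ci}^t\|^2-\big(1-p_i^t(y_i)\big).$$

Compare each maximizer in iteration $t$ with the true label, and sum over variables and factors. Using the identity above,

$$\begin{aligned}S(p^t,\mu^t)&\ge\langle\delta^{t-1},d^t\rangle+\frac\eta2\|d^t\|^2-\eta NH(p^t)\\&=\frac{\|\delta^t\|^2-\|\delta^{t-1}\|^2}{2\eta}-\eta NH(p^t).\end{aligned}$$

Averaging over $t$ and using $\delta^T=\eta T\bar d$ gives $S(\bar p,\bar\mu)-\frac{\eta T}2\|\bar d\|^2\ge-\eta NH(\bar p)$. Now apply Eq. (2). ∎

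**Choosing the step size.** Suppose that for each $\beta\in(0,1)$ some decoder guarantees

$$(1-\beta)H\le L_{N/(\beta Q)}. \tag{8}$$

Let $\chi=N/(\tau Q)$. If $\chi\le\frac12$, the choice $\beta=\chi$ gives $H\le(1+2\chi)L_\tau$. Otherwise $\beta=\frac12$ gives $H\le2L_{2\chi\tau}\le4\chi L_\tau$. In both cases $H\le(1+4\chi)L_\tau$.

Theorem 5.2 is Eq. (8) with $\beta=\eta N$ and $Q=T$. This proves the upper bound of Theorem 4.2.

## D Lower Bound in Theorem 4.2

**The instance.** Let $J=N/2$, $\gamma\in(0,1]$ and $g=\gamma/J$. There are $n$ variables, each with $Y\ge100T$ labels and zero singleton scores. The true label $y$ is uniform. For $j\le J$ and $i\le n$, draw a set of *decoys* $\mathcal D_{ji}$ that contains each label with probability $\pi=3T/Y$. All these choices are independent. For each $j$ there are two factors on all the variables:

$$\theta_j^+(s)=gn\,\mathbb 1\{s=y\}+2g\sum_i\mathbb 1\{s_i\in\mathcal D_{ji}\},\qquad\theta_j^-(s)=-2g\sum_i\mathbb 1\{s_i\in\mathcal D_{ji}\}.$$

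**The soft loss.** Choose the messages

$$\delta^+_{ji}(a)=g\,\mathbb 1\{a=y_i\}+2g\,\mathbb 1\{a\in\mathcal D_{ji}\},\qquad\delta^-_{ji}(a)=-2g\,\mathbb 1\{a\in\mathcal D_{ji}\}.$$

Each reparameterized factor is nonpositive and vanishes at $y$. Each variable has hinge loss $1-\gamma$. Moreover, $\mathbb E(\|\delta^+_{ji}\|^2+\|\delta^-_{ji}\|^2)=g^2(1+4\pi+24T)$. Hence

$$\frac{\mathbb E L_\tau}n\le1-\gamma+\frac{\tau\gamma^2}N(25T+4\pi). \tag{9}$$

**The null run.** Fix a decoder. Its *null run* is its execution, with the same random bits, on the instance with the terms $gn\,\mathbb 1\{s=y\}$ deleted. This run is independent of $y$. We show that it coincides with the real run with probability $1-o(1)$ as $n\to\infty$, with all other parameters fixed.

In the null run each oracle call separates over the variables. We answer it at variable $i$ by scanning the labels in decreasing order of $\nu_i$, with ties in increasing order of index, and inspecting their membership in $\mathcal D_{ji}$. A scan for $\theta_j^+$ stops at the first decoy, and a scan for $\theta_j^-$ stops at the first non-decoy. Either also stops if the labels run out. No later label can be the first maximizer, so the inspected bits determine the answer and its value. Consequently, each bit inspected for the first time is Bernoulli($\pi$) given the past.

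Fix $j$. There are at most $nT$ scans for $\theta_j^+$, and a new bit equal to one ends a scan. The number of new bits they inspect is therefore stochastically dominated by the waiting time for $nT$ ones in an i.i.d. Bernoulli($\pi$) sequence. Likewise, the number for $\theta^-_j$ is dominated by the waiting time for $nT$ zeros.

Let $W_{ji}$ consist of $\mathcal D_{ji}$ and all labels ever inspected for the pair $(j,i)$. By the law of large numbers, with probability $1-o(1)$,

$$\frac1{nY}\sum_i|W_{ji}|\le\pi+\frac T{\pi Y}+\frac T{(1-\pi)Y}+0.01<\frac25 .$$

Condition on the decoys and the null run. The events $y_i\in W_{ji}$ are then independent over $i$, with probabilities $|W_{ji}|/Y$. By Hoeffding's inequality and a union bound over $j$, with probability $1-o(1)$ every $j$ has more than $n/2$ indices $i$ with $y_i\notin W_{ji}$.

Assume this event, and consider any call to $\theta_j^+$ in the null run. If $y_i\notin W_{ji}$, then $y_i$ is not a decoy, and the scan stopped at a decoy $a$ with $\nu_i(a)\ge\nu_i(y_i)$. So $y_i$ trails the maximum at variable $i$ by at least $2g$. In total, $y$ trails the null maximum by more than $gn$. Restoring the deleted term thus changes neither the answer nor its value. By induction over the calls, the two runs coincide.

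**Conclusion.** The expected error is at least $n(1-1/Y-o(1))$. Compare this with Eq. (9), let $n\to\infty$, and then let $Y\to\infty$. With $\chi=N/(\tau T)$ we obtain

$$C_\tau(\infty,T)\ge\big(1-\gamma+25\gamma^2/\chi\big)^{-1}.$$

If $\chi\le50$, take $\gamma=\chi/50$ to get $(1-\chi/100)^{-1}$. Otherwise take $\gamma=1$ to get $\chi/25$. Both values are at least $1+\chi/100$. ∎

## E Proof of Theorem 4.3

We first show that, when the comparator is a labeling, maximization calls can simulate a proximal step with purely relative error. For a factor $c$ and weights $\omega_i>0$, write $\|z\|_\omega^2=\sum_{i\in c}\omega_i\|z_i\|^2$. Inside this norm a distribution on $c$ stands for its tuple of marginals.

**Lemma E.1.** *Let $\psi$ be $\theta_c$ plus singleton terms, let $p=(p_i)_{i\in c}$, and let $K\ge3$. With $K$ oracle calls one can compute distributions $\mu$ and $z$ on $c$ such that, for the indicator $e$ of every assignment,*

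$$\langle\psi,\mu-e\rangle\ge\|\mu-p\|_\omega^2-\|e-p\|_\omega^2+\Big(1-\frac4{K+1}\Big)\|z-e\|_\omega^2 .$$

*Proof.* Let $\Phi(\mu)=\langle\psi,\mu\rangle-\|\mu-p\|_\omega^2$ and $\gamma_k=2/(k+1)$. For $k=1,\dots,K$, set $\mu^k=(1-\gamma_k)\mu^{k-1}+\gamma_ke'$, choosing the indicator $e'$ to maximize $\Phi(\mu^k)$. Since $\gamma_1=1$, the choice of $\mu^0$ is irrelevant. The norm separates over variables, so each step is one oracle call. Comparing $e'$ with $e$,

$$\Phi(\mu^k)-\Phi(e)\ge(1-\gamma_k)\big(\Phi(\mu^{k-1})-\Phi(e)\big)+\gamma_k(1-\gamma_k)\|\mu^{k-1}-e\|_\omega^2 .$$

Multiply by $A_k=k(k+1)/2$, use $A_k(1-\gamma_k)=A_{k-1}$, and sum over $k$. With $b_k=k(k-1)/(k+1)$,

$$A_K\big(\Phi(\mu^K)-\Phi(e)\big)\ge\sum_{k=1}^Kb_k\|\mu^{k-1}-e\|^2_\omega .$$

Since $b_k\ge k-2$, we have $\sum_kb_k\ge A_K(1-\frac4{K+1})$. Take $\mu=\mu^K$ and $z=\sum_kb_k\mu^{k-1}/\sum_kb_k$, and apply Jensen's inequality. ∎

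**The decoder.** Fix $\kappa\in(0,\frac13)$. Set $\delta^0=0$, and choose $z^0$ arbitrarily. For $r=1,\dots,R$:

1. Let $p_i^r$ maximize, over the simplex,
$$\langle\theta_i^{\delta^{r-1}},p_i\rangle-\frac{3\kappa}2\|p_i\|^2-\frac{\kappa(r-1)}{N_i}\sum_{c\ni i}\|p_i-z_{ci}^{r-1}\|^2 .$$
2. Obtain $\mu_c^r$ and $z_c^r$ from Lemma E.1, with $\psi=\theta_c^{\delta^{r-1}}$, center $p^r$, weights $\omega_i=\kappa(r+2)/N_i$ and $K=4r+7$.
3. Set $\delta^r=\delta^{r-1}+\frac{2\kappa r}Nd^r$.

Let bars denote averages with weights $r/A_R$, and sample the output from $\bar p$. The decoder uses at most $R$ rounds, and $2R^2+9R\le11R^2$ calls per factor.

**Analysis.** Let $B^r=\sum_i\|p_i^r-e_i\|^2$ and $E^r=\sum_{c}\sum_{i\in c}\|z_{ci}^r-e_i\|^2/N_i$. Optimality in step 1, Eq. (3), and the inequality $2\langle p-z,p-e\rangle\ge\|p-e\|^2-\|z-e\|^2$ give

$$\sum_i\langle\theta_i^{\delta^{r-1}},p_i^r-e_i\rangle\ge\kappa(r+2)B^r-3\kappa H(p^r)-\kappa(r-1)E^{r-1}.$$

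Since $1-\frac4{K+1}=\frac{r+1}{r+2}$, Lemma E.1 gives

$$\sum_c\langle\theta_c^{\delta^{r-1}},\mu_c^r-e_c\rangle\ge\frac{\kappa r}N\|d^r\|^2-\kappa(r+2)B^r+\kappa(r+1)E^r .$$

The two left sides sum to $S(p^r,\mu^r)-\langle\delta^{r-1},d^r\rangle$. Put $D^r=\sum_{k\le r}kd^k$, so that $\delta^r=\frac{2\kappa}ND^r$. Adding the inequalities and multiplying by $r$,

$$r\big[S(p^r,\mu^r)+3\kappa H(p^r)\big]\ge\frac\kappa N\big(\|D^r\|^2-\|D^{r-1}\|^2\big)+\kappa\big[r(r+1)E^r-(r-1)rE^{r-1}\big].$$

Both differences telescope, and $D^R=A_R\bar d$. Hence $S(\bar p,\bar\mu)+3\kappa H(\bar p)\ge\frac{\kappa A_R}N\|\bar d\|^2$. By Eq. (2), this yields Eq. (8) with $\beta=3\kappa$ and $Q=R(R+1)/3$. The first claim follows.

For general budgets with $T\ge11$, run this decoder for $R'=\min\{R,\lfloor\sqrt{T/11}\rfloor\}$ rounds, noting that $R'^2\ge\min\{R^2,T\}/44$. For $T<11$, run one iteration of Algorithm 2. The matching lower bound is the larger of those in Theorems 4.1 and 4.2. ∎

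## F Proof of Proposition 6.2

Let $b$ be a uniform sign, and let $\xi$ be an independent sign with $\Pr(\xi=-1)=\epsilon$. The input is $x=(b,\xi b)$, and every true label equals $b$. The model is a chain, so $N=2$, with total score

$$w_1\,n\Big(\mathbb 1\{s_1=b\}+\sum_{i<n}\mathbb 1\{s_i=s_{i+1}\}\Big)+w_2\sum_i\mathbb 1\{s_i=\xi b\}.$$

The first feature is exact but remote, and the second is local but noisy.

The LP relaxation is tight on trees (Wainwright and Jordan, 2008), so $L_0$ is the exact structured hinge loss. At $w=(1,0)$ every wrong labeling loses at least $n$ in score, and $L_0=0$. For any $w$, the labeling $-y$ shows that $L_0\ge n(1-w_1-\xi w_2)_+$. Let $\hat\epsilon$ be the smaller of the empirical frequencies of the two values of $\xi$. The hard objective is then at least

$$\frac\lambda2\|w\|^2+2n\hat\epsilon\,(1-w_1)_+,$$

with equality at $(1,0)$.

With probability tending to one, $2n\hat\epsilon\ge\lambda$. In that case $(1,0)$ uniquely minimizes this lower bound, and hence the hard objective. For these weights only the singleton score of variable 1 depends on $b$. Every $R$-round decoder therefore errs with probability $\frac12$ on each variable $i>R+1$.

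For soft training, compare with $w=(0,1)$ and $\delta=0$. This choice has loss $0$ when $\xi=1$ and $2n$ otherwise. By Corollary 6.1, the expected test error is at most $2\epsilon n+\epsilon n/2+4G^2/(\lambda M)$, which is at most $3\epsilon n$ for large $M$. ∎
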